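# Computing horizon-optimal bounds for policy evaluation in nonexpansive deterministic systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This report determines, up to absolute constants, the smallest worst-case error with which a $T$-stage open-loop return can be computed from a given batch of one-step transitions. The dynamics are deterministic and nonexpansive, the rewards are Lipschitz, and the state space is compact and convex. On the Euclidean cube $[0,1]^d$, with $n$ optimally placed transitions per action, the error is of order $T\min\{1,T^{1/2-1/(2d)}n^{-1/d}\}$, whereas earlier bounds give $T^2n^{-1/d}$. For $n\ge T^{7d/2}$, the best kernel-based estimator has error of order $T^{3/2}n^{-1/d}$, and so misses the optimal rate.

## 1 Introduction

Fonteneau, Murphy, Wehenkel and Ernst [1] bound the error of the kernel-based estimator of [2] for deterministic Lipschitz systems on a normed space. Their bound is quadratic in the horizon $T$. We ask how much of this growth is due to the kernel, and how much is forced by the sample and the norm.

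Existing guarantees add up one-step errors [3, 4, 5]. For dynamics with Lipschitz constant $L_f$ and a sample of dispersion $\alpha$, they are of order $\alpha\sum_{t<T}\sum_{i\le t}L_f^i$, which is $\alpha T^2$ when $L_f=1$. The discounted bounds of [6] are likewise quadratic in the effective horizon.

This accounting is not tight. For $L_f\le1$, we show that the optimal error on any sample is determined by its dispersion and by the longest thin ellipse that it leaves empty. The table gives the consequences for the Euclidean cube with $d\ge2$, unit Lipschitz constants and $n\ge T^{7d/2}$ transitions per action.

| Estimator | Sample | Order of the worst-case error |
|---|---|---|
| earlier upper bounds | best | $T^2n^{-1/d}$ |
| best kernel-based (Definition 3.10) | best | $T^{3/2}n^{-1/d}$ |
| best | regular grid | $T^{3/2}n^{-1/d}$ |
| best | uniform random | at most $T^{3/2-1/(2d)}(\log n/n)^{1/d}$, with high probability |
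| best | best | $T^{3/2-1/(2d)}n^{-1/d}$ |

The last rate is attained by sampling only on the walls of a coarse partition and solving $T$ convex feasibility problems.

Several ingredients come from other work. Choosing any prediction compatible with the data is a standard principle of optimal recovery and set membership prediction [7, 8]. Points on walls that permit short detours appear in Arora's portals [9] and in the Steiner spanners of Le and Solomon [10]. The Markov chain view of averaging schemes is in [11]. The martingale argument of Lemma 3.11 is known from the analysis of upwind schemes [12], and rounding errors are treated as independent variables in [13].

Section 3 treats finite action spaces and open-loop policies. It includes the $\ell_\nu$ norms for $1\le\nu\le2$ and, on the cube, the expansive case $1<L_f\le2$. Section 4 treats continuous actions with a nonexpansive closed loop.

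## 2 Problem statement

The state space $\mathcal X$ is a compact convex subset of $\mathbb R^d$ with an arbitrary norm. The action space $\mathcal U$ is finite until Section 4, and $T\ge2$. A system is a pair of maps $f:\mathcal X\times\mathcal U\to\mathcal X$ and $\rho:\mathcal X\times\mathcal U\to\mathbb R$.

**Assumption 2.1 (Lipschitz continuity)** For known constants $L_f,L_\rho>0$ and every $u$, the map $f(\cdot,u)$ is $L_f$-Lipschitz and $\rho(\cdot,u)$ is $L_\rho$-Lipschitz.

The return of $(u_0,\dots,u_{T-1})$ from $x_0$ is
$$J=\sum_{t=0}^{T-1}\rho(x_t,u_t),\qquad x_{t+1}=f(x_t,u_t).$$
The system is observed through finitely many transitions $(x^l,u^l,r^l,y^l)$, where $r^l=\rho(x^l,u^l)$ and $y^l=f(x^l,u^l)$. The *design* $S$ consists of the sets $S_u=\{x^l:u^l=u\}$. These are nonempty and are fixed before the system is observed.

**Definition 2.2 (Worst-case error)** An estimator $\hat J$ is a function of the transitions, the initial state and the action sequence. We write $E_T(\hat J,S)$ for the supremum of $|\hat J-J|$ over all systems satisfying Assumption 2.1, all initial states and all action sequences. We set
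$$E_T(S)=\inf_{\hat J}E_T(\hat J,S),\qquad E_T^*(n)=\inf\{E_T(S):|S_u|\le n\text{ for all }u\}.$$

All rewards used in our lower bounds are bounded by $L_\rho$ times the diameter of their domain. The condition $|\rho|\le A_\rho$ of [1] can therefore be added, for any $A_\rho$ at least this large, without changing the results.

## 3 Finite action space and open-loop policies

### 3.1 Policy evaluation along a compatible trajectory

**Definition 3.1 (Detour, dispersion and empty length)** For a nonempty finite set $\Gamma\subset\mathcal X$ and $K>0$, let
$$\delta_\Gamma(p,q)=\min_{z\in\Gamma}\big(\|p-z\|+\|z-q\|\big),\qquad \alpha(\Gamma)=\max_{x\in\mathcal X}\min_{z\in\Gamma}\|x-z\|,$$
$$\lambda_K(\Gamma)=\sup\big\{\|p-q\|:\ p,q\in\mathcal X,\ \delta_\Gamma(p,q)\ge(1+1/K)\|p-q\|\big\}.$$
For a design, $\alpha(S)$ and $\lambda_K(S)$ are the maxima of these quantities over the sets $S_u$.

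In the Euclidean plane, $\lambda_K$ is the largest distance between the foci of an ellipse that has eccentricity $K/(K+1)$, foci in $\mathcal X$, and no sample point in its interior.

**Definition 3.2 (Compatible trajectory estimator)** Set $\hat x_0=x_0$. At stage $t$, choose any $\hat x_{t+1}\in\mathcal X$ and $\hat r_t\in\mathbb R$ such that, for every $l$ with $u^l=u_t$,
$$\|\hat x_{t+1}-y^l\|\le L_f\|\hat x_t-x^l\|,\qquad|\hat r_t-r^l|\le L_\rho\|\hat x_t-x^l\|.\tag1$$
The estimator is $\mathfrak C=\sum_{t<T}\hat r_t$.

The constraints (1) are convex. They are feasible in every norm, since $f(\hat x_t,u_t)$ and $\rho(\hat x_t,u_t)$ satisfy them.

The first lemma shows that the error grows only by the detour needed to pass through a sample point between the estimated state and the true state.

**Lemma 3.3** Let $D_t=\|\hat x_t-x_t\|$ and $\delta_t=\delta_{S_{u_t}}(\hat x_t,x_t)$. Then
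$$D_{t+1}\le L_f\delta_t,\qquad|\hat r_t-\rho(x_t,u_t)|\le L_\rho\delta_t,\qquad\delta_t\le D_t+2\alpha(S).$$

**Proof** For each $l$ with $u^l=u_t$,
$$D_{t+1}\le\|\hat x_{t+1}-y^l\|+\|y^l-x_{t+1}\|\le L_f\big(\|\hat x_t-x^l\|+\|x^l-x_t\|\big).$$
Minimizing over $l$ gives the first inequality, and the second is proved in the same way. For the third, use the point of $S_{u_t}$ nearest to $x_t$. ∎

The second lemma turns an empty ellipse into two systems that the sample cannot distinguish.

**Lemma 3.4** One has $E_T(S)\ge L_\rho T\alpha(S)$.

Moreover, let $\|v\|=1$ and $0<s\le R$, let $p$ and $p+Rv$ belong to $\mathcal X$, and put $q=p+sv$. Suppose that $\delta_{S_u}(p,q)\ge s+\eta$ for some action $u$ and some $\eta\ge0$. Define
$$a_0=0,\qquad a_{t+1}=\min\big\{R,\ L_f\max(a_t,\ s+\eta-|s-a_t|)\big\}.\tag2$$
Then $E_T(S)\ge\frac12L_\rho\sum_{t<T}a_t$.

**Proof** In both parts we play a single action $u$ at every stage. The other actions have the same constant dynamics and zero reward in the two systems compared.

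For the first claim, choose $u$ and $p$ with $\operatorname{dist}(p,S_u)=\alpha(S)$. Take $x_0=p$, $f\equiv p$ and $\rho=\pm L_\rho\operatorname{dist}(\cdot,S_u)$. These two systems produce the same transitions and have returns $\pm L_\rho T\alpha(S)$.

For the second claim, take $x_0=p$, $\rho(x)=L_\rho\|x-p\|$ and
$$f_0(x)=p+\min\{R,\ L_f\|x-p\|\}\,v,$$
$$f_1(x)=p+\min\big\{R,\ L_f\max(\|x-p\|,\ s+\eta-\|x-q\|)\big\}\,v.$$
Both maps are $L_f$-Lipschitz and take values in $\mathcal X$. They agree on $S_u$, where $s+\eta-\|x-q\|\le\|x-p\|$. The trajectory of $f_0$ stays at $p$, and that of $f_1$ is $p+a_tv$. The two returns differ by $L_\rho\sum_ta_t$. ∎

Together, the lemmas determine the optimal error on every sample.

**Theorem 3.5 (Optimal bounds for a given sample)** Assume $L_f\le1$ and let $K=L_f/(1-L_f+1/T)$, so that $K=T$ when $L_f=1$. For every norm and every design,
$$\tfrac19L_\rho T\big(\lambda_K(S)+\alpha(S)\big)\le E_T(S)\le E_T(\mathfrak C,S)\le8L_\rho T\big(\lambda_K(S)+\alpha(S)\big).$$

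**Proof** Write $\lambda=\lambda_K(S)$ and $\alpha=\alpha(S)$, and note that $L_f(1+1/K)=1+1/T$.

- *Upper bound.* If $D_t>\lambda$, then $\delta_t<(1+1/K)D_t$, so $D_{t+1}\le(1+1/T)D_t$. If $D_t\le\lambda$, then $D_{t+1}\le\lambda+2\alpha$. By induction,
$$D_t\le(1+1/T)^t(\lambda+2\alpha)\le3(\lambda+2\alpha).$$
Hence $\delta_t\le3\lambda+8\alpha$, and Lemma 3.3 gives the bound.

- *Lower bound.* Suppose $s=\|p-q\|>0$ and $\delta_{S_u}(p,q)\ge s+s/K$. Apply Lemma 3.4 with $R=s$ and $\eta=s/K$. Since $a_t\le s$,
$$L_f(a_t+\eta)=L_fa_t+(1-L_f)s+s/T\ge a_t+s/T.$$
Thus $a_t\ge ts/T$ for $t<T$, and $E_T(S)\ge L_\rho s(T-1)/4\ge L_\rho Ts/8$. It follows that
$$E_T(S)\ge L_\rho T\max(\lambda/8,\alpha)\ge L_\rho T(\lambda+\alpha)/9.\qquad∎$$

### 3.2 Choice of the sample

In this subsection, $\mathcal X=[0,1]^d$ carries the $\ell_\nu$ norm with $1\le\nu\le2$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$. For $H\ge1$, set
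$$\sigma_H(n)=\min\big\{1,\ H^{(d-1)/(\nu d)}n^{-1/d}\big\}.$$

**Lemma 3.6** Let $H\ge1$ and $\ell>0$. Suppose that every segment of length $\ell$ in $\mathcal X$ passes within distance $\ell H^{-1/\nu}$ of $\Gamma$. Then $\lambda_H(\Gamma)\le3\ell$. If moreover $\ell\le1$, then $\alpha(\Gamma)\le2\ell$ and
$$\delta_\Gamma(p,q)\le\max(\|p-q\|,7\ell)+2\ell/H\qquad\text{for all }p,q\in\mathcal X.\tag3$$
For each $\ell\le1$, such a set exists with at most $C\ell^{-d}H^{(d-1)/\nu}$ points.

**Proof** Let $\|p-q\|\ge3\ell$. The middle part of $[p,q]$ of length $\ell$ contains a point $o$ such that $o+y\in\Gamma$ for some $\|y\|\le\ell H^{-1/\nu}$. Let $v$ be parallel to $q-p$ with $\|v\|=\ell$. Both points $o\pm v$ lie in $[p,q]$, so
$$\delta_\Gamma(p,q)-\|p-q\|\le\|v+y\|+\|v-y\|-2\ell.$$
For real $a,a'$, one has
$$\tfrac12\big(|a+a'|^\nu+|a-a'|^\nu\big)\le(a^2+a'^2)^{\nu/2}\le|a|^\nu+|a'|^\nu.$$
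Summing over coordinates and using convexity gives
$$\tfrac12\big(\|v+y\|+\|v-y\|\big)\le(\ell^\nu+\|y\|^\nu)^{1/\nu}\le\ell(1+1/H).$$
Therefore $\delta_\Gamma(p,q)\le\|p-q\|+2\ell/H<(1+1/H)\|p-q\|$, and $\lambda_H(\Gamma)\le3\ell$.

If $\ell\le1$, every point of $\mathcal X$ lies on a segment of length $\ell$ in $\mathcal X$, so $\alpha(\Gamma)\le2\ell$. Pairs with $\|p-q\|<3\ell$ then have $\delta_\Gamma(p,q)\le7\ell$, which completes (3).

For the construction, let $N=\lceil d/\ell\rceil$. Along a segment of length $\ell$, some coordinate varies by at least $1/N$. The segment therefore meets one of the walls $\{x_i=j/N\}$, where $1\le i\le d$ and $0\le j\le N$. Place on each wall an $\ell H^{-1/\nu}$-net with at most $(CH^{1/\nu}/\ell)^{d-1}$ points. ∎

We call this last set the *wall set* with parameters $(\ell,H)$. The next lemma shows that its size cannot be improved.

**Lemma 3.7** Let $H\ge1$, $0<s\le1/6$ and $w=sH^{-1/\nu}$. Call $p+(-s,2s)\times(-w,w)^{d-1}$ the $(s,H)$-*box* at $p$. Every $z$ outside this box satisfies
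$$\|z-p\|+\|z-p-se_1\|\ge s+s/H.$$
The half cube $\mathcal X\cap\{x_1\le1/2\}$ contains at least $cs^{-d}H^{(d-1)/\nu}$ disjoint $(s,H)$-boxes.

**Proof** Write $z-p=(z_1,z')$. If $z_1\notin(-s,2s)$, the sum is at least $3s$. Otherwise $\|z'\|\ge w$, and Minkowski's inequality in the plane shows that the sum is at least
$$(|z_1|^\nu+w^\nu)^{1/\nu}+(|s-z_1|^\nu+w^\nu)^{1/\nu}\ge(s^\nu+(2w)^\nu)^{1/\nu}=s(1+2^\nu/H)^{1/\nu}.$$
By convexity, $(1+y)^\nu\le1+(2^\nu-1)y$ on $[0,1]$, so the last quantity is at least $s(1+1/H)$. Finally, $\lfloor1/(6s)\rfloor\lfloor1/(2w)\rfloor^{d-1}$ boxes fit in the half cube. ∎

**Theorem 3.8 (Rates for nonexpansive dynamics)** Let $\mathcal X=[0,1]^d$ carry the $\ell_\nu$ norm, $1\le\nu\le2$. Let $L_f\le1$ and $H=\max\{1,\ L_f/(1-L_f+1/T)\}$.

1. Every design satisfies $E_T(\mathfrak C,S)\le32L_\rho TH^{1/\nu}\alpha(S)$.
2. One has $E_T^*(n)\asymp L_\rho T\sigma_H(n)$.
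3. Let $d\ge2$, and let each $S_u$ consist of $n\ge2$ independent uniform points. With probability at least $1-|\mathcal U|/n$, one has $E_T(\mathfrak C,S)\le CL_\rho T\sigma_H(n/\log n)$.
4. Let $d\ge2$, and let each $S_u$ be the grid $\{0,1/N,\dots,1\}^d$, with $n=(N+1)^d$. Then $E_T(S)\asymp L_\rho T\min\{1,H^{1/\nu}n^{-1/d}\}$.

**Proof** The quantity $\lambda_K$ is nondecreasing in $K$, and $\lambda_1\le2\alpha$ because $\delta_\Gamma(p,q)\le\|p-q\|+2\alpha$. Theorem 3.5 therefore gives $E_T(S)\asymp L_\rho T(\lambda_H+\alpha)$, and $E_T(\mathfrak C,S)\le8L_\rho T(\lambda_H+\alpha)$. Since $\lambda_H+\alpha\le2d$, the upper bounds in parts 2 and 3 are trivial when the value of $\ell$ chosen below exceeds $1$.

- *Part 1.* Apply Lemma 3.6 with $\ell=\alpha(S)H^{1/\nu}$.

- *Part 2.* For the upper bound, use the wall set with $\ell=CH^{(d-1)/(\nu d)}n^{-1/d}$, which has at most $n$ points when $C$ is large. For the lower bound, take $s=c\sigma_H(n)$ with $c$ small. Lemma 3.7 provides more than $n$ disjoint boxes. One of them misses $S_u$, so $\lambda_H(S)\ge s$.

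- *Part 3.* Take $\ell=C_1(H^{(d-1)/\nu}\log n/n)^{1/d}\le1$ and $w=\ell H^{-1/\nu}$, with $C_1$ large. Then $\ell w^{d-1}=C_1^d\log n/n$, and in particular $w\ge1/n$.

  There is a family of at most $(Cn)^{2d}$ segments of length $\ell$ in $\mathcal X$ that approximates every such segment to within $w/2$ at both endpoints. The $w/2$-neighbourhood in $\mathcal X$ of each member has volume at least $c\ell w^{d-1}$. Hence $S_u$ misses one of these neighbourhoods with probability at most $(Cn)^{2d}n^{-cC_1^d}\le1/n$. If it misses none, Lemma 3.6 applies. A union bound over the actions concludes.

- *Part 4.* The upper bound follows from part 1 and $\lambda_H+\alpha\le2d$. For the lower bound, let $s=\min\{1/6,H^{1/\nu}/(2N)\}$. The $(s,H)$-box at $(s,\frac1{2N},\dots,\frac1{2N})$ contains no grid point, so $\lambda_H(S)\ge s$. ∎

For $L_f=1$ and $n\ge T^{(d-1)/\nu}$, the optimal exponent of $T$ is thus $1+(d-1)/(\nu d)$. It equals $2-1/d$ for the $\ell_1$ norm and $3/2-1/(2d)$ for the Euclidean norm.

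When $L_f>1$, the error grows exponentially, and the same geometry determines the factor in front of the exponential.

**Theorem 3.9 (Rates for expansive dynamics)** On the same cube, let $1<L_f\le2$ and $H=\min\{T,1/(L_f-1)\}$. Then
$$E_T^*(n)\asymp L_\rho\sum_{t=0}^{T-1}\min\{1,\ L_f^t\sigma_H(n)\}.$$

**Proof**

- *Upper bound.* Choose $\ell$ and the wall set as in part 2 above. We may assume $\ell\le1$, since $\delta_t\le2d$ always. Lemma 3.3 and (3) give $D_{t+1}\le L_f(\max(D_t,7\ell)+2\ell/H)$. As $\sum_{j<T}L_f^{-j}\le2H$, induction yields
$$D_t\le L_f^t\ell\Big(7+\frac2H\sum_{j<t}L_f^{-j}\Big)\le11L_f^t\ell.$$
Thus $\delta_t\le\min\{2d,13L_f^t\ell\}$, and we sum over $t$.

- *Lower bound.* As in part 2, the half cube contains an $(s,H)$-box that misses $S_u$, with $s=c\sigma_H(n)\le1/6$. Apply Lemma 3.4 with $v=e_1$, $R=1/2$ and $\eta=s/H$. By (2), $a_{t+1}\ge\min\{1/2,L_fa_t\}$ always, and $a_{t+1}\ge a_t+\eta$ when $a_t\le s$.

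  Let $t_0=\lceil H/4\rceil$. Then $t_0\le T/2$, $a_{t_0}\ge s/4$ and $L_f^{t_0}\le2\exp(1/4)<3$. Hence $a_t\ge\min\{1/2,L_f^ts/12\}$ for $t\ge t_0$. The terms of the stated sum are nondecreasing, so those with $t\ge t_0$ make up at least half of it. ∎

### 3.3 Kernel-based policy evaluation

We now take $\mathcal X=[0,1]^d$ with the Euclidean norm, and $L_f=1$. The following class contains the estimator of [1] for every mother kernel and every bandwidth for which it is defined.

**Definition 3.10 (Kernel-based estimator)** Let $k_{t,l}:\mathcal X\to[0,1]$ be Borel functions with $\sum_{l:u^l=u_t}k_{t,l}=1$. They may depend on the design and the action sequence, but not on $x_0$ or on the observed rewards and successor states. Set $\tilde J_0=0$ and
$$\tilde J_{T-t}(x)=\sum_{l:u^l=u_t}k_{t,l}(x)\big(r^l+\tilde J_{T-t-1}(y^l)\big),\qquad\mathfrak K=\tilde J_T(x_0).$$

Let $X_0=x_0$. At stage $t$, draw $Z_t=x^l$ with probability $k_{t,l}(X_t)$ among the indices with $u^l=u_t$, and put $X_{t+1}=f(Z_t,u_t)$. Unrolling the recursion gives
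$$\mathfrak K=\mathbb E\sum_{t<T}\rho(Z_t,u_t).\tag4$$

**Lemma 3.11** Suppose that $\sum_{l:u^l=u_t}k_{t,l}(x)x^l=x$ and $\sum_{l:u^l=u_t}k_{t,l}(x)\|x^l-x\|^2\le b^2$ for all $t$ and $x$. Then $E_T(\mathfrak K,S)\le L_\rho bT^{3/2}$.

**Proof** Since $\mathbb E[Z_t\mid X_t]=X_t$, one has $\mathbb E\|Z_t-x_t\|^2\le\mathbb E\|X_t-x_t\|^2+b^2$. Also $\|X_{t+1}-x_{t+1}\|\le\|Z_t-x_t\|$. Hence $\mathbb E\|Z_t-x_t\|\le b\sqrt{t+1}$, and (4) concludes. ∎

Multilinear interpolation weights on the grid $\{0,1/N,\dots,1\}^d$ satisfy these conditions with $b=\sqrt d/(2N)$. To show that no other weights do better, we use a standard anti-concentration estimate.

**Lemma 3.12** Let $Y$ be a finite sum of independent random vectors $\xi_i$ in Euclidean space. Suppose that $j\ge1$ of them satisfy $\sup_a\mathbb P(\|\xi_i-a\|\le\theta)\le1/2$. Then $\mathbb P(\|Y\|\ge\theta\sqrt{j/32})\ge1/72$.

**Proof** Take independent copies $\xi_i'$ with sum $Y'$, and let $\zeta_i=\xi_i-\xi'_i$. Each of the $j$ distinguished indices has $\|\zeta_i\|>\theta$ with probability at least $1/2$. With probability at least $1/3$, at least $j/4$ of them do, and then $V=\sum_i\|\zeta_i\|^2\ge j\theta^2/4$.

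The vector $Y-Y'$ has the law of $\sum_i\pm\zeta_i$ with independent uniform signs. Given the $\zeta_i$, the squared norm of this sum has mean $V$ and second moment at most $3V^2$. By the Paley–Zygmund inequality, it is at least $V/2$ with probability at least $1/12$. So $\|Y-Y'\|\ge\theta\sqrt{j/8}$ with probability at least $1/36$, and on that event one of $\|Y\|,\|Y'\|$ is at least $\theta\sqrt{j/32}$. ∎

**Theorem 3.13 (Optimal bounds for kernel-based estimators)** On the Euclidean cube with $L_f=1$, every design with at most $n$ points per action and every kernel-based estimator satisfy
$$E_T(\mathfrak K,S)\ge cL_\rho\min\{T^{3/2}n^{-1/d},\ T^{-2}\},$$
where $c>0$ depends only on $d$. For $n\ge T^{7d/2}$, the infimum of $E_T(\mathfrak K,S)$ over these designs and estimators is therefore of order
$$L_\rho T^{3/2}n^{-1/d}\asymp T^{1/(2d)}E_T^*(n).$$

**Proof** The second claim follows from the first, Lemma 3.11 and Theorem 3.8. For the first, we construct a random system on which the displacements $Z_t-X_t$ are nearly independent.

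We play one action $u$ throughout and rescale the rewards so that $L_\rho=1$. Put
$$\varepsilon=E_T(\mathfrak K,S),\qquad\omega=\frac1{16T^2},\qquad A=3\cdot4^d,\qquad M=\lceil T/2\rceil.$$
We may assume that $\varepsilon\le\omega/(144(A+d))$, since otherwise the claim holds. Let $B(x,\omega)$ denote a closed ball and $\kappa$ the volume of the unit ball.

- *Step 1: independent displacements.* Let $m_t(x)=\sum_{l:u^l=u}k_{t,l}(x)\|x^l-x\|$. The system $f\equiv x$, $\rho=\|\cdot-x\|$, started at $x$, has return $0$. Hence $\sum_tm_t(x)\le\varepsilon$ for every $x$.

  For $o\in[1/4,1/2]^d$ and $0\le t<T$, define
$$g_t=\frac{(T-t)^2}{4T^2},\qquad o_t=o+g_te_1.$$
Independently for each $t$, let $X_t^*$ be uniform in $B(o_t,\omega)$ and draw $Z_t^*$ with the weights $k_{t,l}(X_t^*)$. Put
$$\xi_t=Z_t^*-X_t^*,\qquad Y_t=\xi_0+\dots+\xi_t,\qquad N_t=|S_u\cap B(o_t,2\omega)|.$$
If $o$ is uniform in $[1/4,1/2]^d$, then $o_t$ and $X_t^*$ have densities at most $4^d$ on $\mathcal X$. By Markov's inequality, we can fix $o$ such that
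$$\sum_{t<T}\mathbb E\|\xi_t\|\le A\varepsilon,\qquad\sum_{t<M}N_t\le AMn\kappa(2\omega)^d.\tag5$$

  At least $T/4$ indices $t<M$ satisfy $N_t\le2An\kappa(2\omega)^d$. Let $\theta=\frac12(8A\kappa n)^{-1/d}$. If $\|\xi_t\|\le\omega$, then $Z_t^*$ is one of the $N_t$ points counted above. For these indices and every $a\in\mathbb R^d$,
$$\mathbb P(\|\xi_t-a\|\le\theta)\le\mathbb P(\|\xi_t\|>\omega)+N_t(\theta/\omega)^d\le\tfrac1{144}+\tfrac14.$$
Lemma 3.12 now gives
$$\mathbb P\big(\|Y_t\|\ge\theta\sqrt{T/128}\big)\ge\tfrac1{72}\qquad(M-1\le t\le T-1).\tag6$$

- *Step 2: a random system.* Let $v_0,\dots,v_{T-1}$ be independent, with $v_t$ uniform in $B(o_t,\omega)$. Consecutive values of $g_t$ differ by at least $12\omega$, so the $v_t$ are at least $10\omega$ apart. For $t\le T-2$, define
$$f(x)=x-v_t+v_{t+1}\qquad\text{on }B(v_t,\omega).$$
For $i<t\le T-2$, one has $(g_i-g_t)-(g_{i+1}-g_{t+1})=(t-i)/(2T^2)\ge8\omega$. Hence, for $x\in B(v_i,\omega)$ and $x'\in B(v_t,\omega)$,
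$$\|f(x)-f(x')\|\le g_{i+1}-g_{t+1}+4\omega\le g_i-g_t-4\omega\le\|x-x'\|.$$
So $f$ is nonexpansive on the union of these balls. Kirszbraun's theorem [14] states that a nonexpansive map from a subset of Euclidean $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$. Composing such an extension with the projection onto $\mathcal X$ gives admissible dynamics.

  Take $x_0=v_0$ and $\rho(x)=\min_t\|x-v_t\|$. The true trajectory is $(v_t)$, so $J=0$.

  Let $\Delta_t=Z_t-v_t$, and stop the chain of (4) at the first $t$ with $\|\Delta_t\|>\omega$. Before that time, $\rho(Z_t)=\|\Delta_t\|$ and $X_{t+1}=v_{t+1}+\Delta_t$. The stopped chain thus does not depend on the extension, and it satisfies $\Delta_t=\sum_{i\le t}(Z_i-X_i)$. Since $\rho\ge0$, equation (4) gives
$$\sum_{t<T}\mathbb E\big[\|\Delta_t\|;\ \|\Delta_i\|\le\omega\text{ for all }i\le t\big]\le\varepsilon.\tag7$$
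This holds for each value of $(v_t)$, and therefore also after averaging over $(v_t)$, as we do from now on.

- *Step 3: coupling.* The point $v_{t+1}$ is independent of the stopped chain up to time $t$. If the chain has not stopped, $X_{t+1}$ is therefore conditionally uniform in $B(o_{t+1}+\Delta_t,\omega)$. The total variation distance between this law and that of $X^*_{t+1}$ is at most
$$1-(1-\|\Delta_t\|/\omega)^d\le d\|\Delta_t\|/\omega.$$
Couple $(X_t,Z_t)$ with $(X^*_t,Z^*_t)$ maximally, one stage at a time. They agree at time $0$.

  Let $G_t$ be the event that they agree up to time $t$ and that $\sum_{i\le t}\|\xi_i\|\le\omega$. On $G_t$, the chain has not stopped and $\Delta_t=Y_t$. By (7),
$$\sum_{t<T}\mathbb E\big[\|Y_t\|;G_t\big]\le\varepsilon.\tag8$$
If $G_{T-1}$ fails, then either $\sum_t\|\xi_t\|>\omega$, or some $G_t$ holds and the processes disagree at time $t+1$. By (5) and (8),
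$$\mathbb P(G_{T-1}^c)\le\frac{A\varepsilon}\omega+\frac{d\varepsilon}\omega\le\frac1{144}.$$
Since $G_{T-1}\subset G_t$, and (6) holds for at least $T/2$ values of $t$, inequality (8) yields
$$\varepsilon\ge\frac T2\cdot\frac1{144}\cdot\theta\sqrt{T/128}=cT^{3/2}n^{-1/d}.\qquad∎$$

**Remark 3.14 (Radial weights)** The weights of [1] can produce a quadratic error. Take $d=1$, one action, the design $\{0,1/N,\dots,1\}$ with $N\ge T$, the mother kernel $\Phi(z)=\max(0,1-z)$ and the bandwidth $b=2/(3N)$. Let $f(x)=\min(x+b/3,1)$, $\rho(x)=L_\rho x$ and $x_0=0$. The only sample point within distance $b$ of $0$ or of $b/3$ is $0$. Hence $\mathfrak K=0$, whereas $J=L_\rho bT(T-1)/6$.

This example also shows that Theorem 3.8 of [1] needs a correction. Repeating every transition many times leaves $\mathfrak K$ unchanged and sends the constant $L_k=\max_lL_{k_l}$ of [1] to zero. The printed bound then tends to $L_\rho bT$, which is too small for $T\ge8$. A sum is dropped between equations (30) and (35) of [1], and the argument is valid with $\sum_lL_{k_l}$ in place of $L_k$.

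## 4 Continuous action space and closed-loop policies

The action space $\mathcal U$ is now a compact convex subset of a normed $\mathbb R^m$, and $\mathcal X\times\mathcal U$ carries the norm $\|x\|+\|u\|$. Actions are given by a known policy, $u_t=h(t,x_t)$.

**Assumption 4.1 (Nonexpansive closed loop)** The maps $f$ and $\rho$ are $L_f$- and $L_\rho$-Lipschitz on $\mathcal X\times\mathcal U$, each $h(t,\cdot)$ is $L_h$-Lipschitz, and $L_f(1+L_h)\le1$.

A design is a nonempty finite set $S\subset\mathcal X\times\mathcal U$, and $\delta_S$ and $\alpha(S)$ are computed in this product. The worst case in $E_T(S)$ now ranges over systems, initial states and policies satisfying Assumption 4.1. We write $E_T^*(n)$ for its infimum over designs with $|S|\le n$. The estimator $\mathfrak C$ is defined by (1), imposed for all $l$, with $\|\hat x_t-x^l\|+\|h(t,\hat x_t)-u^l\|$ in place of $\|\hat x_t-x^l\|$.

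**Definition 4.2 (Closed-loop empty length)** Let $\lambda(S)$ be the supremum of $\|p-q\|$ over all pairs $P=(p,a)$ and $Q=(q,a')$ in $\mathcal X\times\mathcal U$ such that
$$\|a-a'\|\le L_h\|p-q\|,\qquad L_f\delta_S(P,Q)\ge(1+1/T)\|p-q\|.\tag9$$

**Lemma 4.3** Under Assumption 4.1, with $\lambda=\lambda(S)$ and $\alpha=\alpha(S)$,
$$\tfrac19L_\rho T(\lambda+\alpha)\le E_T(S)\le E_T(\mathfrak C,S)\le8(1+L_h)L_\rho T(\lambda+\alpha).$$

**Proof**

- *Upper bound.* Let $\delta_t$ be the detour between $(\hat x_t,h(t,\hat x_t))$ and $(x_t,h(t,x_t))$. As in Lemma 3.3, $D_{t+1}\le L_f\delta_t$, the reward error is at most $L_\rho\delta_t$, and $\delta_t\le(1+L_h)D_t+2\alpha$.

  If $D_t>\lambda$, the second condition in (9) fails for these two points, so $D_{t+1}\le(1+1/T)D_t$. Otherwise $D_{t+1}\le\lambda+2\alpha$. Thus $D_t\le3(\lambda+2\alpha)$ and $\delta_t\le8(1+L_h)(\lambda+\alpha)$.

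- *Lower bound.* Constant dynamics, a constant policy and the rewards $\pm L_\rho\operatorname{dist}(\cdot,S)$ give $E_T(S)\ge L_\rho T\alpha$.

  Next, let (9) hold with $s=\|p-q\|>0$, and put $v=(q-p)/s$. Take $x_0=p$, $\rho(x,u)=L_\rho\|x-p\|$ and
$$h(t,x)=a+\min\{1,\|x-p\|/s\}(a'-a).$$
For $z=(x,u)$, define
$$f_0(z)=p+\min\{s,\ L_f\|z-P\|\}\,v,$$
$$f_1(z)=p+\min\big\{s,\ \max\big(L_f\|z-P\|,\ s+s/T-L_f\|z-Q\|\big)\big\}\,v.$$
These maps satisfy Assumption 4.1 and agree on $S$. Under $f_0$, the state stays at $p$.

  At a state $p+\tau v$ with $0\le\tau\le s$, the state-action pair is $z=P+(\tau/s)(Q-P)$, so $L_f\|z-Q\|\le s-\tau$. Under $f_1$, the coordinate $\tau$ therefore moves to at least $\min\{s,\tau+s/T\}$. The two returns differ by at least $L_\rho s(T-1)/2$, and we conclude as in Theorem 3.5. ∎

**Theorem 4.4 (Optimal bounds on the return of $h$)** Let $\mathcal X=[0,1]^d$ and $\mathcal U=[0,1]^m$ each carry the Euclidean norm. Let $L_h>0$ and $L_f(1+L_h)=1$. Then, with constants depending only on $d$, $m$ and $L_h$,
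$$E_T^*(n)\asymp L_\rho T\min\big\{1,\ T^{\frac12-\frac1{d+m}}\,n^{-\frac1{d+m}}\big\}.$$

**Proof** Put $\mu=\min(1,L_h)$ and $\sigma=(T^{(d+m-2)/2}/n)^{1/(d+m)}$. By Lemma 4.3, it suffices to show that the infimum of $\lambda+\alpha$ is of order $\min(1,\sigma)$.

- *Upper bound.* Let $\ell=C\sigma$ with $C$ large. The claim is trivial if $\ell>1$. Otherwise, let $S$ be the product of the wall sets with parameters $(\ell,T)$ in $\mathcal X$ and in $\mathcal U$. By Lemma 3.6, $|S|\le n$ and $\alpha(S)\le4\ell$.

  The detour through $S$ is the sum of the detours through its two factors. If $s=\|p-q\|\ge7\ell/\mu$ and $\|a-a'\|\le L_hs$, then (3) gives
$$L_f\delta_S(P,Q)\le L_f\big((1+L_h)s+4\ell/T\big)<(1+1/T)s.$$
Hence $\lambda(S)\le7\ell/\mu$.

- *Lower bound.* Let $H=\mu L_fT$. If $H<1$, then $T$ is bounded in terms of $L_h$, and the volume bound $\alpha(S)\ge cn^{-1/(d+m)}$ suffices.

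  Otherwise, take $s=c\min(1,\sigma)$ with $c$ small. By Lemma 3.7, there are more than $n$ disjoint products of an $(s,H)$-box in $\mathcal X$ with an $(L_hs,H)$-box in $\mathcal U$. One of them, based at $P=(p,a)$, misses $S$. Let $Q=(p+se_1,a+L_hse_1)$. Every sample point lies outside the box in at least one factor, so
$$L_f\delta_S(P,Q)\ge L_f\big((1+L_h)s+\mu s/H\big)=s+s/T.$$
Thus $\lambda(S)\ge s$. ∎

In particular, for scalar states and actions the optimal error in Theorem 4.4 is of order $L_\rho Tn^{-1/2}$, whereas the bounds of [3, 4] are of order $L_\rho T^2n^{-1/2}$.
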